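# Contravariant Universe Subtyping on Shared Normal Forms: Easy to Check, PSPACE-Complete to Solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Hu proved that contravariant universe subtyping in Martin-Löf type theory is decided by one structural comparison of normal forms, just as covariant subtyping is. We show that the two disciplines separate once types have to be inferred. We consider systems of subtyping constraints in which each side is an unknown or a well-formed closed type, given by its normal form with shared subterms. Under covariant subtyping, solvability is decidable in polynomial time. Under contravariant subtyping, it is PSPACE-complete. Hardness holds already for the system $A\subseteq X\supseteq Y\subseteq B$, where $A$ and $B$ are one type at universe levels $0$ and $1$. With a single unknown, the problem is in polynomial time. Some solvable instances have only solutions whose normal forms are superpolynomially large, even with sharing. Finally, if an unknown is required to be a $\Pi$ type with a prescribed input type, then no primitive recursive algorithm decides solvability, even on unshared normal forms.

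## 1 Introduction

A proof assistant based on type theory has two parts. The *kernel* checks explicit terms. The *elaborator* produces those terms from what the user writes, filling in omitted annotations and implicit arguments. With cumulative universes, both parts deal with subtyping: the kernel compares known types, and the elaborator solves constraints on unknown ones.

There are two common subtyping rules for $\Pi$ types:

$$
\frac{\Gamma\vdash A\approx A'\qquad \Gamma,x:A'\vdash B\subseteq B'}{\Gamma\vdash\Pi(x:A).B\subseteq\Pi(x:A').B'}
\qquad\qquad
\frac{\Gamma\vdash A'\subseteq A\qquad \Gamma,x:A'\vdash B\subseteq B'}{\Gamma\vdash\Pi(x:A).B\subseteq\Pi(x:A').B'}
$$

In each rule, both $\Pi$ types must be well-formed. Rocq and the verified kernel McTT [Jang et al. 2025] use the *covariant* rule on the left. Jiang and Hu [2026] develop McTT$_\subseteq$, which uses the *contravariant* rule on the right. Their renormalization-free algorithm decides it by a structural comparison of normal forms. For a kernel that compares normal forms, contravariance thus needs no further computation.

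It is natural to ask whether this result extends from checking to solving. Simple types suggest that it should. Universe levels form a lattice, and subtype inequalities over a lattice are solvable in polynomial time, contravariance included [Tiuryn 1992].

We show that it does not extend, unless P = PSPACE. Let $a:A$, $p:B\to\mathsf{Type}_0$ and $\mathit{eq}:\Pi(X:\mathsf{Type}_2).X\to X\to\mathsf{Type}_0$. The statement `forall y, p y -> a = y` stands for

$$\Pi(y:Y).\ p\ y\to \mathit{eq}\ X\ a\ y$$

with the types $X$ and $Y$ omitted. Filling them in requires

$$A\subseteq X,\qquad Y\subseteq X,\qquad Y\subseteq B. \tag{$\star$}$$

Suppose that $A$ and $B$ are closed, have been checked and normalized, and are stored with shared subterms. The comparison of Jiang and Hu then takes polynomial time. Yet deciding whether $(\star)$ has a solution is PSPACE-complete.

This paper makes the following contributions.

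1. We characterize the well-formed types obtained from a closed normal type by changing the levels that subtyping may change. They are described by intervals and a *flow graph*, and the graph is computed without normalization (Theorem 4.2).
2. We classify constraints between unknowns and closed types in shared normal form. With covariance, solvability is in polynomial time (Proposition 3.1). With contravariance, it is in polynomial time for one unknown and PSPACE-complete for two or more (Theorems 5.3 and 6.5).
3. We prove two unconditional lower bounds. Instances of $(\star)$ of size polynomial in $n$ can force solutions whose normal forms have $2^n$ distinct subterms (Theorem 6.6). Prescribing the input type of an unknown $\Pi$ type makes solvability non-primitive-recursive (Theorem 7.1).

Sec. 2 explains the idea. Sec. 3 recalls the theory and states the problem. Sec. 4 develops the flow graph. Sec. 5 proves the upper bounds, and Sec. 6 the lower bounds. Sec. 7 and 8 discuss the results and related work, and Sec. 9 concludes. Our proofs are not mechanized.

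## 2 A First Look at the Lower Bound

### 2.1 Constraints by Examples

The levels in a dependent type cannot be changed independently. The type

$$\Pi(f:\mathsf{Type}_i\to\mathsf{Type}_j).\ f\ (f\ \mathsf{Nat})$$

is well-formed exactly when $j\le i$. Its instances at $(0,0)$ and $(1,1)$ have no common subtype, since that would need $i=0$ and $j\ge1$. A subtype checker may ignore this condition, because its inputs are known to be well-formed. A solver has to produce well-formed types.

For a second example, write $O$ for $\mathsf{Type}_0$ and let

$$E(i,j,k)=\Pi(z:\mathsf{Type}_i).\ \Pi\big(q:\Pi(c:\mathsf{Type}_j).(H\to O)\to O\big).\ q\ z\ (\lambda h.\mathsf{Nat}),$$

where $H=\Pi(p:\mathsf{Type}_k\to O).\ p\ c$. This type is well-formed exactly when $i\le j\le k$. Passing to a supertype may raise $j$ and may lower $i$ and $k$.

Take $A=E(0,0,0)$ and $B=E(1,1,1)$. A supertype $X$ of $A$ has $k=0$, and hence $j=0$. A subtype $Y$ of $B$ has $i\ge1$, and hence $j\ge1$. So $(\star)$ has no solution.

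### 2.2 From One Level to a Machine

We replace $\mathsf{Type}_j$ by a shared type that has one universe occurrence for each configuration of a machine. We arrange that well-formedness requires levels not to decrease along machine steps. The level $i$ is a lower bound for the initial configuration, and $k$ is an upper bound for the accepting one. Then $(\star)$ is solvable exactly when the machine does not accept.

There are two obstacles. Scoping forces every step in our encoding to decrease the configuration lexicographically. Also, normal forms annotate each $\lambda$ with a type that contains further $\lambda$s, and these annotations must stay small. We handle both by putting the machine in a suitable form.

## 3 The Type Theory and the Problem

### 3.1 Syntax

McTT$_\subseteq$ has $\Pi$ types with $\beta$ and $\eta$, natural numbers with a dependent recursor, and universes $\mathsf{Type}_i:\mathsf{Type}_{i+1}$. Subtyping is generated by equivalence, transitivity, $\mathsf{Type}_i\subseteq\mathsf{Type}_j$ for $i<j$, and the contravariant rule. Typing includes subsumption. We use named variables, leave weakening implicit, and write $B[M/x]$ for explicit substitution. Normal and neutral forms are

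$$
\begin{aligned}
V,W&::=U\mid\mathsf{Nat}\mid\mathsf{Type}_i\mid\Pi(x:V).W\mid\mathsf{zero}\mid\mathsf{succ}\ W\mid\lambda(x:V).W\\
U&::=x\mid U\ W\mid\mathsf{rec}\,(x.W)\ W_z\ (y,r.W_s)\ U.
\end{aligned}
$$

The *erasure* $|M|$ removes all $\lambda$-annotations from $M$. We write $\mathrm{nbe}_\Gamma(A)$ for the $\eta$-long normal form of a type $A$, computed by normalization by evaluation (NbE). We put $\mathrm{nf}_\Gamma(A)=|\mathrm{nbe}_\Gamma(A)|$. Evaluation never reads an annotation, so $\mathrm{nf}$ also applies to erased contexts and types.

The *spine* of an erased normal type $W$ is the tree obtained by descending from the root through $\Pi$ nodes. Its leaves are universes, $\mathsf{Nat}$, or neutral types. The leaves that are universes are called *slots*. Universes inside neutral leaves are not slots. A slot is *positive* if the path to it enters an even number of input types, and *negative* otherwise.

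A *labelling* $\ell$ assigns a level to each slot, and $W[\ell]$ is $W$ with these levels. All the types $W[\ell]$ are said to have the same *shape*. We write $W[\ell]\sqsubseteq W[\ell']$ if $\ell\le\ell'$ on positive slots and $\ell\ge\ell'$ on negative slots. Types of different shapes are unrelated. This is the renormalization-free comparison of Jiang and Hu, stated on erasures.

### 3.2 Known Properties

We use the following results of Jiang and Hu [2026], cited by their numbering.

- **(P1) Narrowing** (Theorem 3.1). Judgments remain derivable when context entries are replaced by subtypes.
- **(P2) Normalization** (Theorems 4.5 and 4.8, Lemma 4.9). If $\Gamma\vdash A:\mathsf{Type}_k$, then $\mathrm{nbe}_\Gamma(A)$ exists and is equivalent to $A$ in $\mathsf{Type}_k$. Equivalent types have the same normal form, and NbE is idempotent.
- **(P3) Subtyping** (Theorems 7.3 and 7.10). For types $A,B$ in $\Gamma$, we have $\Gamma\vdash A\subseteq B$ iff $\mathrm{nf}_\Gamma(A)\sqsubseteq\mathrm{nf}_\Gamma(B)$.
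- **(P4) Type checking** (Theorems 5.1 and 5.2). A substitution-free term has a well-formed type $A$ iff their algorithm infers a subtype of $A$ for it. For $\lambda(x:A).M$, the algorithm infers $\Pi(x:\mathrm{nbe}(A)).W$, where $W$ is inferred for $M$ under $x:A$. For a $\Pi$ type, it infers the larger of the universes of the two components. On neutral terms, it follows the annotated versions of the first three rules of Fig. 1.
- **(P5) Independence from levels** (Lemma 7.7, applied as in Theorem 7.6). If $\Gamma$ and $\Gamma'$ differ only in levels, then $\mathrm{nf}_\Gamma(A)=\mathrm{nf}_{\Gamma'}(A)$.

Property (P5) needs no typing assumption. One side is defined iff the other is, because no rule of evaluation or readback tests a level. The definition of NbE also gives the following equations, where $\sigma$ is lifted under the binder:

$$
\mathrm{nf}_\Gamma(\mathsf{Type}_i[\sigma])=\mathsf{Type}_i,\qquad
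\mathrm{nf}_\Gamma((\Pi(x:A).B)[\sigma])=\Pi(x:\mathrm{nf}_\Gamma(A[\sigma])).\ \mathrm{nf}_{\Gamma,x:A[\sigma]}(B[\sigma]). \tag{1}
$$

### 3.3 Constraint Systems

A *constraint system* is a finite set of constraints $P\subseteq P'$ in which each side is an unknown or a *constant*. A constant is a well-formed closed type $A$. It is given in *shared normal form*, that is, by a directed acyclic graph (DAG) that unfolds to the de Bruijn syntax tree of $\mathrm{nbe}(A)$. A *solution* assigns closed types to the unknowns so that every constraint is derivable.

As in a subtype checker, the constants are promised to be well-formed and normal. Our algorithms are correct on all such inputs, and our reductions produce only such inputs.

The relation $\sqsubseteq$ consults no context. Memoizing on pairs of DAG nodes therefore decides it, and equality of shapes, in quadratically many steps.

**Proposition 3.1 (Covariant solving).** *In McTT, solvability of constraint systems is decidable in polynomial time.*

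*Proof.* In McTT, $A\subseteq B$ iff the normal forms agree except possibly in the level of the rightmost spine leaf, which may grow [Jang et al. 2025]. So the types, up to equivalence, form a disjoint union of chains.

Treat each connected component of the system separately. If it has no constant, assign $\mathsf{Nat}$ to every unknown. Otherwise two conditions are necessary: its constants are pairwise comparable, and $A\subseteq B$ whenever a chain of constraints leads from $A$ to $B$. Both are checked in polynomial time.

They are also sufficient. Give each unknown the largest constant from which a chain leads to it. If there is none, give it the least constant of the component. ∎

## 4 The Flow Graph and its Soundness and Completeness

By (P3), the types in a connected component of a solution all have one shape. This section determines which labellings of a shape are well-formed.

### 4.1 Checking Erased Normal Forms

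Fig. 1 gives the usual bidirectional rules for unannotated normal forms. The expected type $\mathsf{Type}_\infty$ stands for any sufficiently large universe.

$$
\frac{x:A\in\Gamma}{\Gamma\vdash x\Rightarrow\mathrm{nf}(A)}\ (\text{var})
\qquad
\frac{\Gamma\vdash U\Rightarrow\Pi(x:V).V'\qquad\Gamma\vdash W\Leftarrow V}{\Gamma\vdash U\ W\Rightarrow\mathrm{nf}(V'[W/x])}\ (\text{app})
$$

$$
\frac{\begin{array}{c}\Gamma,x:\mathsf{Nat}\vdash W\Leftarrow\mathsf{Type}_\infty\qquad\Gamma\vdash W_z\Leftarrow\mathrm{nf}(W[\mathsf{zero}/x])\\
\Gamma,y:\mathsf{Nat},r:W[y/x]\vdash W_s\Leftarrow\mathrm{nf}(W[\mathsf{succ}\ y/x])\qquad\Gamma\vdash U\Leftarrow\mathsf{Nat}\end{array}}
{\Gamma\vdash\mathsf{rec}\,(x.W)\ W_z\ (y,r.W_s)\ U\Rightarrow\mathrm{nf}(W[U/x])}\ (\text{rec})
$$

$$
\frac{\Gamma\vdash U\Rightarrow V'\qquad V'\sqsubseteq V}{\Gamma\vdash U\Leftarrow V}\ (\text{neu})
\qquad
\frac{\Gamma,x:V\vdash W\Leftarrow V'}{\Gamma\vdash\lambda x.W\Leftarrow\Pi(x:V).V'}\ (\text{lam})
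$$

$$
\frac{\Gamma\vdash V\Leftarrow\mathsf{Type}_k\qquad\Gamma,x:V\vdash W\Leftarrow\mathsf{Type}_k}{\Gamma\vdash\Pi(x:V).W\Leftarrow\mathsf{Type}_k}\ (\text{pi})
\qquad
\frac{j<k}{\Gamma\vdash\mathsf{Type}_j\Leftarrow\mathsf{Type}_k}\ (\text{univ})
$$

$$
\Gamma\vdash\mathsf{Nat}\Leftarrow\mathsf{Type}_k\qquad
\Gamma\vdash\mathsf{zero}\Leftarrow\mathsf{Nat}\qquad
\frac{\Gamma\vdash W\Leftarrow\mathsf{Nat}}{\Gamma\vdash\mathsf{succ}\ W\Leftarrow\mathsf{Nat}}
$$

*Fig. 1. Checking erased normal forms. Each $\mathrm{nf}$ is taken in the context of its judgment.*

**Lemma 4.1 (Erased checking).** *Let $A$ be a type in a well-formed context $\Gamma$. Then $|\Gamma|\vdash W\Leftarrow\mathrm{nf}_\Gamma(A)$ iff $W=|M|$ for some normal form $M$ with $\Gamma\vdash M:A$.*

*Proof.* From left to right, use induction on the derivation. Prove simultaneously that if $U\Rightarrow V$, then $U$ is the erasure of a neutral term of some type $B$ with $\mathrm{nf}(B)=V$. In (lam), annotate the $\lambda$ with the input type of $\mathrm{nbe}_\Gamma(A)$. Rule (neu) is subsumption, by (P3). The other rules are declarative rules combined with (P2) and cumulativity.

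From right to left, use induction on $M$. Prove simultaneously that for a typable neutral term, Fig. 1 infers the erasure of the type inferred in (P4). All cases except $\lambda$ follow directly from (P3) and (P4).

Let $M=\lambda(x:C).M'$, and let $D$ be inferred for $M'$ under $x:C$. Then $\Pi(x:C).D\subseteq A$. By (1), (P3) and (P5), we have $\mathrm{nbe}_\Gamma(A)=\Pi(x:A_1).A_2$ with $A_1\subseteq C$ and $\Gamma,x:A_1\vdash D\subseteq A_2$. Narrowing and subsumption give $\Gamma,x:A_1\vdash M':A_2$. The induction hypothesis and (lam) apply. ∎

### 4.2 Origins and Edges

Fix $W=\mathrm{nf}(A)$ for a closed $A:\mathsf{Type}_k$, and consider the derivation of $\vdash W\Leftarrow\mathsf{Type}_k$. We give every context entry, expected type and inferred type an *origin*, which is a node of the spine of $W$ or $\bot$. For a $\Pi$ node $t$, let $\mathrm{dom}\,t$ and $\mathrm{cod}\,t$ be its children. For any other origin, both are $\bot$. Origins are assigned as follows.

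- The expected type at the root has origin $\bot$.
- In (pi), both premises inherit the expected origin. The entry for $x$ has origin $\mathrm{dom}\,t$ if the subject is a spine node $t$, and $\bot$ otherwise.
- In (var), the inferred type has the origin of the entry.
- In (app), if the type of $U$ has origin $t$, the argument is expected at $\mathrm{dom}\,t$ and the result has origin $\mathrm{cod}\,t$.
- In (lam), if the expected origin is $t$, then $x$ has origin $\mathrm{dom}\,t$ and the body is expected at $\mathrm{cod}\,t$.
- All types introduced by (rec) and by the rule for $\mathsf{succ}$ have origin $\bot$.

The vertices of the *flow graph* of $W$ are its slots. Consider a use of (neu) with inferred origin $s$ and expected origin $t$. Every path $\pi$ that leads to a slot from both $s$ and $t$ contributes an edge. The edge is $s\pi\to t\pi$ if $\pi$ enters an even number of input types, and $t\pi\to s\pi$ otherwise.

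Origins are determined by the syntax of $W$ alone. The flow graph therefore depends only on the shape, and finding it needs no normalization. A labelling is *monotone* if $\ell(u)\le\ell(v)$ for every edge $u\to v$.

### 4.3 Soundness and Completeness

**Theorem 4.2 (Relabelling).** *Let $W=\mathrm{nf}(A)$ for a closed $A:\mathsf{Type}_k$. There are intervals $I_u\subseteq\mathbb N$, one for each slot $u$, such that the following are equivalent for every labelling $\ell$:*

1. *$W[\ell]=\mathrm{nf}(A')$ for some closed $A':\mathsf{Type}_k$;*
2. *$\ell$ is monotone, and $\ell(u)\in I_u$ for all $u$.*

*Proof.* Let $\mathcal D$ be the derivation of $\vdash W\Leftarrow\mathsf{Type}_k$. By (1), the rules preserve the following invariant. A type $V$ with origin $t$ consists of the part of the spine below $t$, with its slots intact and its other leaves replaced by types. Let $V[\ell]$ be the result of relabelling those slots. If the origin is $\bot$, let $V[\ell]=V$. Define $\Gamma[\ell]$ entrywise.

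Every normalization in $\mathcal D$ has the form $\mathrm{nf}_\Gamma(V[\sigma])$, where $\sigma$ does not involve any slot of $W$. We have

$$\mathrm{nf}_{\Gamma[\ell]}(V[\ell][\sigma])=\mathrm{nf}_\Gamma(V[\sigma])[\ell]. \tag{2}$$

To see this, use (1) to descend through the part of $V$ that comes from the spine. The two sides agree at its slots. At every remaining subtree, they normalize the same expression in contexts that differ only in levels, so (P5) applies.

The same argument and idempotence give $\mathrm{nf}(W[\ell])=W[\ell]$. By Lemma 4.1 and (P2), statement 1 is thus equivalent to $\vdash W[\ell]\Leftarrow\mathsf{Type}_k$.

The rules are syntax-directed. By (2), the only candidate derivation of this judgment is $\mathcal D$ with all its types relabelled. The candidate is valid iff the side conditions of (univ) and (neu) hold.

In (neu), relabelling keeps the two shapes equal, so the side condition is a set of inequalities between levels. Each level is either a value of $\ell$ or a number independent of $\ell$. The inequalities with values of $\ell$ on both sides are exactly the edges of the flow graph.

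In (univ), either the subject is a slot and the expected level is $k$, or the subject lies inside a neutral leaf and has a fixed level. So at most one side depends on $\ell$.

Inequalities that do not mention $\ell$ hold because $\mathcal D$ is valid. All the remaining ones bound a single value $\ell(u)$ by a number. These define $I_u$. ∎

## 5 A Solving Algorithm and its Correctness Proof

The intervals of Theorem 4.2 can be very hard to compute, as Sec. 7.1 shows. A solver can avoid them, since it never needs a level outside the range spanned by the constants at that slot.

As in Proposition 3.1, we may assume that the system is connected and contains a constant. We reject it unless all constants have the same shape. Write $\ell_A$ for the labelling of a constant $A$.

The *constraint graph* has a vertex $(P,u)$ for each unknown or constant $P$ and each slot $u$. It has two kinds of edges.

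- For each unknown $X$ and each flow edge $u\to v$, there is an edge $(X,u)\to(X,v)$.
- For each constraint $P\subseteq P'$, there is an edge $(P,u)\to(P',u)$ if $u$ is positive, and the reverse edge if $u$ is negative.

A path from $(A,u)$ to $(B,v)$ is *bad* if $A$ and $B$ are constants and $\ell_A(u)>\ell_B(v)$.

**Lemma 5.1 (Solvability).** *The system is solvable iff it has no bad path.*

*Proof.* By (P3) and Theorem 4.2, a solution assigns levels to the vertices that do not decrease along edges. This excludes bad paths.

Conversely, suppose that there is no bad path. Let $r(P,u)$ be the largest $\ell_A(v)$ such that $A$ is a constant and $(A,v)$ reaches $(P,u)$, or $0$ if there is none. Then $r$ does not decrease along edges, and $r(A,u)=\ell_A(u)$ for constants.

Let $\mathit{lo}$ and $\mathit{hi}$ be the pointwise minimum and maximum of the labellings of the constants. Both are monotone. Put

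$$\ell_P(u)=\min\big(\mathit{hi}(u),\ \max(\mathit{lo}(u),\ r(P,u))\big).$$

This assignment also does not decrease along edges, and it agrees with the constants. Choose $k$ so that every constant lies in $\mathsf{Type}_k$. Then $I_u$ contains $\mathit{lo}(u)$ and $\mathit{hi}(u)$, and hence $\ell_P(u)$. By Theorem 4.2, each $\ell_X$ labels a closed type. By (P3), these types solve the system. ∎

**Lemma 5.2 (Computing edges).** *Given a DAG for $W$, we can decide in polynomial space whether two slots form a flow edge. We can compute in polynomial time which pairs of DAG nodes are images of flow edges.*

*Proof.* A spine node is described by a path in the DAG. A depth-first traversal of the unfolded term stores polynomially many origins. This proves the first claim.

For the second, follow the branch of the term that leads to a given use of (neu). Each origin on this branch is $\bot$, or is a child of the current spine node, or comes from *one* earlier origin by steps $\mathrm{dom}$ and $\mathrm{cod}$. The edges of this use of (neu) depend on two origins. Tracing them backwards, at most two origins are relevant at any point of the branch.

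A nondeterministic traversal can therefore remember two origins and replace the others by $\bot$. Forgetting an origin creates no new edge. Origins can be stored as DAG nodes, since $\mathrm{dom}$ and $\mathrm{cod}$ respect sharing. At the chosen use of (neu), the traversal guesses $\pi$ step by step. Its state consists of a constant number of DAG nodes, de Bruijn indices and bits. So the claim reduces to reachability in a graph of polynomial size. ∎

**Theorem 5.3 (Upper bounds).** *In McTT$_\subseteq$, solvability of constraint systems is in PSPACE. For systems with one unknown, it is in polynomial time.*

*Proof.* Vertices of the constraint graph have polynomial size, and its edges are decidable in polynomial space. So we can guess a bad path in polynomial space, and Savitch's theorem [1970] gives the first claim.

Now let $X$ be the only unknown. Check the constraints between constants directly. If a bad path passes through a constant, one of its two parts is bad. It remains to consider bad paths

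$$(A,u)\to(X,u)\to^*(X,v)\to(B,v).$$

If $u$ and $v$ have the same sign, then $(A,v)\to(X,v)\to(B,v)$ is also a path. It is bad because $\ell_A(v)\ge\ell_A(u)$.

Otherwise, some flow edge $u'\to v'$ on the path goes from the sign of $u$ to the sign of $v$. Then $(A,u')\to(X,u')\to(X,v')\to(B,v')$ is a path. It is bad because

$$\ell_A(u')\ge\ell_A(u)>\ell_B(v)\ge\ell_B(v').$$

So it suffices to look for bad paths with at most one flow edge. For each pair $A,B$, form the product DAG whose nodes record a node of $A$, the corresponding node of $B$, and a sign. Its slots carry all the data needed to recognize such paths. Apply Lemma 5.2 to it. ∎

## 6 The Lower Bound and its Proof

### 6.1 Tame Rewriting

A *rewriting system* is a finite set of rules $ab\to a'b'$ on pairs of adjacent letters. Its *overlap graph* has an edge $a'\to b$ for each such rule. The system is *tame* if its overlap graph is acyclic and its letters can be ordered so that $a'<a$ in every rule.

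Let $R$ be any rewriting system over an alphabet $\Delta$. We simulate it by a tame system $\widehat R$. Start with letters $(a,e)$, where $a\in\Delta\cup\{\#\}$ and $e\in\{0,1,2\}$ is an *energy*. For $e\ge1$, take the rules

$$
\begin{aligned}
(a,e)(b,f)&\to(a',e-1)(b',f)&&\text{if } ab\to a'b' \text{ is in } R,\\
(a,e)(b,0)&\to(a,e-1)(b,2),\\
(a,e)(b,f)&\to(a,e-1)(b,f).
\end{aligned}
$$

Now split each of these rules $\rho:\alpha\to\beta$ into $\alpha\to\rho\,{*}$ and $\rho\,{*}\to\beta$, where $\rho$ and $*$ are new letters. This gives $\widehat R$.

Give $\rho$ the energy $e-\frac12$, give $*$ the energy $0$, and order the letters by energy. Every rule then decreases its first letter. Overlap edges go from letters $\rho$ to pairs, and from pairs to $*$. So $\widehat R$ is tame.

Fix $n$, and let $d$ be least with $2^{d-1}\ge2|\Delta|^n$. An *encoding* of $\delta\in\Delta^n$ is a word of pairs that spells $\#^d\delta$ and whose last energy is $0$. Its *fuel* is $\sum_{j\le d}e_j2^{d-j}$, where $e_j$ is the energy of cell $j$. Let $\iota(\delta)$ be the encoding with $e_1=1$ and all other energies $0$. Let $\omega(\delta)$ be the encoding with all energies $0$.

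**Lemma 6.1 (Simulation).**

1. *If an encoding of $\delta$ rewrites to an encoding of $\delta'$, then $\delta\to_R^*\delta'$.*
2. *Suppose $\delta$ rewrites to $\delta'$ in $t$ steps. Every encoding of $\delta$ with fuel $F\ge t$ rewrites to an encoding of $\delta'$ with fuel at least $F-t$, and also to $\omega(\delta')$.*

*In particular, $\delta\to_R^*\delta'$ iff $\iota(\delta)\to^*\omega(\delta')$.*

*Proof.* For claim 1, the new letters occur only in factors $\rho\,*$. Replace each such factor by the right side of $\rho$, and forget the energies. Each step becomes a step of $R$ or no step.

For claim 2, a step at cell $i$ needs $e_i\ge1$. If $e_i=0$, take the nearest cell $j<i$ with positive energy. It exists while the fuel is positive. Apply the second rule at cells $j,\dots,i-1$ in turn. The application at cell $d$, if any, costs one unit of fuel, and the others cost none. At the end of the simulation, the third rule removes all remaining energy.

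The last claim follows because a shortest derivation has fewer than $|\Delta|^n$ steps. ∎

### 6.2 The Types

Fix a tame system over $\Sigma=\{1,\dots,m\}$, with its letters in the required order, and fix words $\iota,\omega\in\Sigma^L$. Let $i\in\{0,1\}$, $Z=\mathsf{Type}_i$ and $O=\mathsf{Type}_0$. We define closed erased types

$$
S_0=Z,\qquad S_{k+1}=\Pi(q_1:Q_{k,1})\cdots\Pi(q_m:Q_{k,m}).\,O,\qquad
Q_{k,a}=\Pi(c:S_k).\,(G_{k,a}\to O)\to O.
$$

Apart from the *guards* $G_{k,a}$, the type $S_{k+1}$ is the Church encoding of a sum of $m$ copies of $S_k$, at answer type $O$. A guard is a type that may mention $c$ and $q_1,\dots,q_{a-1}$. Its only purpose is to constrain levels by being well-formed. The following operations ignore the guards:

$$
\begin{aligned}
\mathsf{put}(q,M)&=q\ M\ (\lambda h.\mathsf{Nat})\\
\mathsf{get}(M;\ y.M_1,\dots,y.M_m)&=M\ (\lambda y.\lambda w.M_1)\cdots(\lambda y.\lambda w.M_m)\\
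\mathsf{make}_b(M)&=\lambda q_1\dots\lambda q_m.\ \mathsf{put}(q_b,M)\\
\mathsf{copy}_0(M)&=M\\
\mathsf{copy}_{k+1}(M)&=\lambda q_1\dots\lambda q_m.\ \mathsf{get}\big(M;\ y.\mathsf{put}(q_1,\mathsf{copy}_k(y)),\dots,y.\mathsf{put}(q_m,\mathsf{copy}_k(y))\big).
\end{aligned}
$$

Write $\mathsf{get}_b(c;y.M)$ for the $\mathsf{get}$ whose $b$-th branch is $M$ and whose other branches are $\mathsf{Nat}$. Extend the notation to words by

$$\mathsf{make}_{b\beta}(M)=\mathsf{make}_b(\mathsf{make}_\beta(M)),\qquad
\mathsf{get}_{b\beta}(c;y.M)=\mathsf{get}_b(c;\ y'.\mathsf{get}_\beta(y';y.M)),$$

with $\mathsf{make}_\varepsilon(M)=M$ and $\mathsf{get}_\varepsilon(c;y.M)=M[c/y]$.

Let $G_{0,a}=\mathsf{Nat}$. Let $G_{k+1,a}=C_1\to\cdots\to C_r\to\mathsf{Nat}$, with one component

$$\mathsf{get}_b\big(c;\ y.\ \mathsf{put}(q_{a'},\ \mathsf{make}_{b'}(\mathsf{copy}_k(y)))\big) \tag{3}$$

for each rule $ab\to a'b'$ that starts with $a$. The variable $q_{a'}$ is in scope because $a'<a$. Finally, let

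$$
\begin{aligned}
H&=\Pi(p:Z\to O).\ \mathsf{get}_\omega(c;\ y.\,p\ y),\\
T_i&=\Pi(z:Z).\ \Pi\big(q:\Pi(c:S_L).(H\to O)\to O\big).\ \mathsf{put}(q,\mathsf{make}_\iota(z)).
\end{aligned}
$$

**Lemma 6.2 (Well-formedness).** *$T_i$ is the erased normal form of a closed type in $\mathsf{Type}_2$.*

*Proof.* Annotate every $\lambda$ with the input type at which it is expected. For arbitrary well-formed guards, the following typings are immediate.

- If $q:\Pi(c:S_k).(G\to O)\to O$ and $M:S_k$, then $\mathsf{put}(q,M):O$.
- If $M:S_{k+1}$, and each $M_b:O$ under $y:S_k$, then $\mathsf{get}(M;y.M_1,\dots,y.M_m):O$.
- If $M:S_k$, then $\mathsf{make}_b(M):S_{k+1}$ and $\mathsf{copy}_k(M):S_k$.

So if $S_{k+1}$ is well-formed, then (3) has type $O$, for $a=1,\dots,m$ in turn. By induction, every $S_k$ lies in $\mathsf{Type}_2$, and so does $T_i$.

There is no redex in $T_i$. Every variable occurrence is applied until its type is a universe, and every term expected at a $\Pi$ type is a $\lambda$. Hence NbE reproduces $T_i$ up to annotations. ∎

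We also write $T_i$ for this closed type. Let $s$ be an occurrence of $S_{k+1}$ on its spine, and let $sa$ denote the type of $c$ inside the type of $q_a$. The path from $s$ to $sa$ enters two input types. So the occurrences of $Z$ in $S_L$ are positive slots of $T_i$, and we identify them with the words in $\Sigma^L$.

There are two further occurrences of $Z$. The type of $z$ is the slot $u_{\mathrm{in}}$, and the input type of $p$ is the slot $u_{\mathrm{out}}$. Their paths enter one and five input types respectively, so both are negative.

**Lemma 6.3 (Flow edges).** *The flow edges of $T_i$ that touch an occurrence of $Z$ are $u_{\mathrm{in}}\to\iota$, $\omega\to u_{\mathrm{out}}$, and the one-step rewritings on $\Sigma^L$.*

*Proof.* Rule (neu) is used in two ways. A full application of type $O$ is checked against a universe that is not an occurrence of $Z$; this can only connect occurrences of $O$. A variable of type $Z$ is checked against $Z$; this gives one edge.

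The rules for origins give three facts.

- If $c$ has origin $s$, then $y$ has origin $sb$ in the $b$-th branch of $\mathsf{get}(c;\dots)$.
- If $q_b$ is bound by the $\Pi$ prefix of $s$, or by a $\lambda$ prefix expected at $s$, then $M$ is expected at $sb$ in $\mathsf{put}(q_b,M)$.
- If $y$ has origin $s$ and $\mathsf{copy}_k(y)$ is expected at $t$, its edges on $Z$ are $s\gamma\to t\gamma$ for all $\gamma\in\Sigma^k$. This follows from the first two facts by induction on $k$.

Consider the component (3) in the occurrence of $S_{k+2}$ addressed by a word $\alpha$. Its variable $y$ has origin $\alpha ab$, and its copy is expected at $\alpha a'b'$. It contributes the edges $\alpha ab\gamma\to\alpha a'b'\gamma$. The only other neutral leaves are the bodies of $T_i$ and $H$. They contribute $u_{\mathrm{in}}\to\iota$ and $\omega\to u_{\mathrm{out}}$. ∎

### 6.3 The Size of the Normal Form

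The erased type $T_i$ clearly has a DAG of polynomial size. We use the acyclic overlap graph to show that the annotations also stay small.

**Lemma 6.4 (Size).** *For a fixed tame system, a DAG for $\mathrm{nbe}(T_i)$, with all annotations, is computable from $\iota$ and $\omega$ in polynomial time.*

*Proof.* Call the types $S_k$ and the full applications of variables *blocks*. Readback annotates a $\lambda$ with the normal form of its expected input type. So an annotated block is determined by its erasure and the types of its free variables. We list the blocks that can occur, omitting the indices of $\mathsf{copy}$.

By $\beta$-reduction,

$$
\begin{aligned}
\mathsf{get}(\mathsf{make}_b(M);\ y.M_1,\dots,y.M_m)&=M_b[M/y],\\
\mathsf{get}(\mathsf{copy}(c);\ y.M_1,\dots,y.M_m)&=\mathsf{get}(c;\ y.M_1[\mathsf{copy}(y)/y],\dots,y.M_m[\mathsf{copy}(y)/y]).
\end{aligned}
$$

By induction, it follows that $\mathsf{copy}(\mathsf{make}_\beta(\mathsf{copy}(y)))=\mathsf{make}_\beta(\mathsf{copy}(y))$.

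Abbreviate $\mathsf{put}(q,\mathsf{make}_\beta(\mathsf{copy}(y)))$ as $\langle q,\beta,y\rangle$. A *variant* of a word is one of its suffixes, possibly with the first letter changed. We claim that every full application in $\mathrm{nbe}(T_i)$ erases to one of these forms:

- **(a)** the $\mathsf{get}$ in the definition of some $\mathsf{copy}_{k+1}(y)$;
- **(b)** $\mathsf{get}_b(c;y.\mathsf{Nat})$;
- **(c)** $\mathsf{get}_\alpha(c;y.\,p\ y)$, where $\alpha$ is a variant of $\omega$;
- **(d)** $\langle q,\beta,y\rangle$, where $\beta$ is a variant of $\iota$ or has length at most $m$;
- **(e)** $\mathsf{get}_b(c;y.\langle q,\beta,y\rangle)$, where the overlap graph has a path that ends at $b$ and has as many vertices as $\beta$ has letters.

In (e), acyclicity bounds the length of $\beta$ by $m$. The list contains the applications in the erased $T_i$, and it is closed under passing to erased sub-blocks. It remains to inspect the annotations.

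*Annotations on $y$ and $q_a$.* These are $S_k$ and $Q_{k,a}$, and contain nothing new.

*The annotation on $h$ in $\langle q_a,\beta,y\rangle$.* This is a guard with $\mathsf{make}_\beta(\mathsf{copy}(y))$ substituted for $c$. If $\beta$ is empty, its components have form (e) with a one-letter word. Otherwise each component is $\mathsf{Nat}$, or has form (d) with the first letter of $\beta$ replaced. For the outermost $q$, the annotation is an instance of $H$, whose body reduces to $\mathsf{Nat}$ or $p\ z$.

*The annotation on $w$ in the $a$-th argument of a $\mathsf{get}$.* This is $G_{k,a}\to O$, with the earlier arguments substituted for $q_1,\dots,q_{a-1}$. Let $M_b$ be the $b$-th branch. A rule $ag\to bg'$ contributes the component

$$\mathsf{get}_g\big(y;\ y'.\ M_b[\mathsf{make}_{g'}(\mathsf{copy}(y'))/y]\big).$$

If $M_b=\mathsf{Nat}$, this has form (b). If $M_b$ has form (c), it reduces to form (b) or (c). If $M_b=\langle q,\beta,y\rangle$, it reduces to $\mathsf{get}_g(y;y'.\langle q,\beta g',y'\rangle)$. This has form (e): either we started from (a) and $\beta$ is empty, or we started from (e) and can extend the path by the overlap edge $b\to g$. This proves the claim.

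The free variables of these blocks have types $S_k$, $Q_{k,a}$, $Z\to O$, or the type of the outermost $q$. So there are polynomially many annotated blocks up to renaming. Each has a bounded number of nodes above its immediate sub-blocks. Each also has a bounded number of free variables, counting the variables $q_1,\dots,q_{a-1}$ that accompany a free $q_a$.

A block is finite by (P2), so it cannot contain a renamed copy of itself. Hence $\mathrm{nbe}(T_i)$ has polynomial depth, and its de Bruijn indices are polynomially bounded. Each block thus has polynomially many de Bruijn instances. The case analysis above generates them from the root, with memoization, in polynomial time. ∎

### 6.4 Hardness

Consider $(\star)$ with $A=T_0$ and $B=T_1$. By (P3), a solution consists of two labellings $\ell_X,\ell_Y$ of their common shape. They are monotone by Theorem 4.2. The signs of the slots and Lemma 6.3 give

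$$1\le\ell_Y(u_{\mathrm{in}})\le\ell_Y(\iota),\qquad
\ell_Y\le\ell_X\ \text{ on }\Sigma^L,\qquad
\ell_X(\omega)\le\ell_X(u_{\mathrm{out}})\le0.$$

Therefore, for both $\ell=\ell_X$ and $\ell=\ell_Y$,

$$\ell(\alpha)\ge1\ \text{ if }\iota\to^*\alpha,\qquad\qquad\ell(\alpha)=0\ \text{ if }\alpha\to^*\omega. \tag{4}$$

**Theorem 6.5 (PSPACE-completeness).** *In McTT$_\subseteq$, solvability of constraint systems with constants in shared normal form is PSPACE-complete. It is PSPACE-hard already for the systems $T_0\subseteq X\supseteq Y\subseteq T_1$, whether or not $X$ and $Y$ are required to lie in $\mathsf{Type}_2$.*

*Proof.* Membership is Theorem 5.3. We show that the displayed system is solvable iff $\iota\not\to^*\omega$. Necessity follows from (4).

Suppose $\iota\not\to^*\omega$. In both $\ell_X$ and $\ell_Y$, give level $1$ to the words reachable from $\iota$. Give level $0$ to the other words and to all occurrences of $O$. On $u_{\mathrm{in}}$ and $u_{\mathrm{out}}$, let $\ell_X=0$ and $\ell_Y=1$.

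Both labellings are monotone by Lemma 6.3. At each slot, they take a value that $T_0$ or $T_1$ takes there, so they respect the intervals for $k=2$. By Theorem 4.2, they label closed types in $\mathsf{Type}_2$. The three comparisons $\sqsubseteq$ hold slot by slot, so (P3) gives a solution.

Finally, take a fixed linear bounded automaton with a PSPACE-complete language [Karp 1972]. Store its state in the scanned cell. Let it move its head at every step, and let it clear the tape and park the head before accepting. Its transitions form a fixed rewriting system $R$ for which $\delta\to_R^*\delta'$ is PSPACE-complete.

Apply the construction to $\widehat R$, $\iota(\delta)$ and $\omega(\delta')$. By Lemmas 6.1 and 6.4, this reduces non-reachability to solvability in polynomial time. PSPACE is closed under complement. ∎

In particular, it is PSPACE-hard to decide whether the two omitted types in `forall y, p y -> a = y` can be filled with closed types. The same construction gives a bound that needs no complexity assumption.

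**Theorem 6.6 (Large solutions).** *There are solvable instances of $(\star)$, of size polynomial in $n$, such that in every solution $\mathrm{nf}(X)$ and $\mathrm{nf}(Y)$ each have at least $2^n$ distinct subterms.*

*Proof.* Take a nondeterministic linear bounded automaton that guesses $x\in\{0,1\}^n$, writes $xx$, and then accepts iff the two halves of its tape differ. It gives a fixed system $R$ and words $\delta$, $\delta'$, $\mu_x\nu_{x'}$ of a common length $O(n)$, with all $\mu_x$ of equal length, such that

$$\delta\to^*\mu_x\nu_x,\qquad \mu_x\nu_{x'}\to^*\delta'\ \text{ for }x\ne x',\qquad\delta\not\to^*\delta'.$$

The instance for $\widehat R$, $\iota(\delta)$ and $\omega(\delta')$ is solvable.

By Lemma 6.1, $\iota(\delta)$ reaches an encoding of $\mu_x\nu_x$ that retains half of the initial fuel. Split it as $\alpha_x\beta_x$, where $\alpha_x$ spells $\#^d\mu_x$. For $x\ne x'$, the word $\alpha_{x'}\beta_x$ encodes $\mu_{x'}\nu_x$ and has enough fuel to reach $\omega(\delta')$.

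By (4), both labellings are positive at $\alpha_x\beta_x$ and zero at $\alpha_{x'}\beta_x$. So the $2^n$ subterms at the positions $\alpha_x$ are pairwise distinct. ∎

## 7 Discussions

### 7.1 Why the Upper Bound Needs Whole-Type Unknowns

Lemma 5.1 avoids normalization because it keeps every level between those of well-formed constants. A constraint on *part* of an unknown can force a level outside this range. For example, let $f$ have an omitted type. If $f$ is used at type $A$ and is also applied to $\mathsf{Type}_0$, the elaborator needs a subtype of $A$ that accepts a large argument.

**Theorem 7.1 (Prescribed input type).** *No primitive recursive algorithm decides, given the unshared normal form of a well-formed closed type $A$, whether $A$ has a closed subtype of the form $\Pi(x:\mathsf{Type}_1).B$ in McTT$_\subseteq$.*

*Proof.* The theory contains Gödel's System T, which defines a universal function for the primitive recursive functions. Diagonalization gives a closed $\chi:\mathsf{Nat}\to\mathsf{Nat}$ whose set of zeros is not primitive recursive. Let

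$$
\begin{aligned}
D(y)&=\mathsf{rec}\,(\_.\mathsf{Type}_2)\ \mathsf{Type}_1\ (\_,\_.\mathsf{Type}_0)\ (\chi\ y),\\
A_n&=\Pi(x:\mathsf{Type}_0).\ \Pi\big(g:\Pi(y:\mathsf{Nat}).D(y)\to\mathsf{Type}_0\big).\ g\ \bar n\ x.
\end{aligned}
$$

For a numeral $\bar n$, the type $D(\bar n)$ is equivalent to $\mathsf{Type}_1$ if $\chi(n)=0$, and to $\mathsf{Type}_0$ otherwise. So $A_n$ is always well-formed. Its normal form is a fixed expression with $\bar n$ inserted.

The normal form of $\chi\ y$ is neutral, since otherwise $\chi$ would vanish everywhere or nowhere. So $D(y)$ is a neutral leaf, and by (P3) it is the same in every subtype of $A_n$. If such a subtype has input type $\mathsf{Type}_1$, checking its last leaf requires $\mathsf{Type}_1\sqsubseteq\mathrm{nf}(D(\bar n))$. Hence $\chi(n)=0$.

Conversely, if $\chi(n)=0$, changing the type of $x$ to $\mathsf{Type}_1$ gives a well-formed subtype. ∎

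In McTT, the same question is answered by looking at the input type of $A$.

### 7.2 Consequences for Elaborators

Our results concern complete solvers in the worst case. They do not affect a kernel that receives explicit terms, and they say nothing about how often hard constraints arise in practice.

They do limit one natural strategy. An elaborator might give each unknown the shape of a known type, with fresh level variables in its slots. By Theorem 4.2, this is complete if every slot of the *unfolded* type gets its own variable. By Theorem 6.6, no variant that keeps the normal form of the solution polynomial in size, even with sharing, is complete.

## 8 Related Work

*Contravariant universe subtyping.* Jiang and Hu [2026] supply all the metatheory we use. In particular, Theorem 4.2 rests on their observation that normalization does not depend on the levels in the context. They treat checking and do not consider unknown types. We know of no earlier complexity bounds for constraint solving in their theory.

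*Subtype inequalities.* For simple types, Tiuryn [1992] proved that satisfiability is in polynomial time when the base types form a disjoint union of lattices, and PSPACE-hard for some other posets. Frey [2002] gave the matching upper bound, and Niehren et al. [2005] treated recursive and non-structural variants. These lower bounds exploit the order on base types. Our hard instances use only a two-element chain of universes and two unknowns, and their hardness comes from dependent well-formedness. Reading subtyping constraints as a flow graph is standard in program analysis [Palsberg and O'Keefe 1995].

*Universe inference and elaboration.* Running a type checker with level variables is due to Harper and Pollack [1991], and Herbelin [2005] showed how to keep the resulting constraints simple. The proof of Theorem 4.2 follows this idea. It adds that the constraints between slots can be found without normalization. Ziliani and Sozeau [2017] describe unification with covariant cumulativity. Sterbac and Sterling [2027] remark that Agda's cumulative mode interacts poorly with unification.

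Unrestricted reconstruction of annotations is undecidable even without subtyping [Dowek 1993]. The problems studied here are easy under covariance, so they isolate the cost of the contravariant rule.

*Sharing and rewriting.* Equality of shared $\lambda$-terms is decidable in linear time [Condoluci et al. 2019], so sharing alone does not make comparison hard. Lohrey [2000] showed that lexicographically decreasing string rewriting can simulate polynomial space. Lemma 6.1 is a version of this fact, with two-letter rules and the overlap condition that Lemma 6.4 needs.

## 9 Conclusion

On shared normal forms, covariant and contravariant universe subtyping are both checked in polynomial time. They differ when constraints relate closed types to unknowns. The covariant problem stays polynomial, while the contravariant problem is polynomial for one unknown and PSPACE-complete from two on. Contravariance lets subtyping change the types of bound variables, and the conditions under which the result stays well-formed can encode a space-bounded computation.
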